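# What Do Fewer Repeated Comparisons Cost in Ranking under Heterogeneity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aiyer and Shao (2026) showed that $\Theta(\log(1/\varepsilon))$ repeated comparisons per context allow models with average-utility gap $\varepsilon$ to be ranked under heterogeneous Bradley–Terry preferences. Their lower bound ignores the number of contexts, and its constant is exponentially far from that of their algorithms in the inverse temperature $\beta$. We determine the trade-off between contexts and repetitions for every log-concave distribution of the number of repetitions, up to a factor polynomial in the largest number allowed. With $\varepsilon^{-\kappa}$ contexts, $\kappa>2$ and $\beta\ge1$, the optimal budget is $\Theta((e^{\beta/2}+e^\beta/\kappa)\log(1/\varepsilon))$. The threshold $\sigma(\beta)$ on the continuation probability of their Russian Roulette estimator is sharp: below it, every algorithm needs polynomially more contexts, and the optimal exponent is given by a harmonic measure. Finally, if users quit at individual rates that may depend on their preferences, $\varepsilon^{-2}$ contexts never suffice. Polynomially many do, and we find the exponent in closed form.

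## 1 Introduction

When users disagree, one pairwise comparison per user does not reveal which model has the highest average utility (Gölz et al., 2025). Aiyer and Shao (2026) resolve this by repeating a comparison within each user-task context. They detect a gap of $\varepsilon$ with $O(\varepsilon^{-2})$ contexts and $O(\log(1/\varepsilon))$ repetitions, and prove that the logarithm is necessary. They also show that the number of repetitions can be geometric, provided each one is followed by another with probability $\rho>\sigma(\beta)$.

These requirements are severe when preferences can be strong. Their upper bound asks for about $e^\beta\log(1/\varepsilon)$ repetitions, while their lower-bound argument gives about $\frac12e^{\beta/2}\log(1/\varepsilon)$. At $\beta=5$ the two constants are 149 and 6, and the geometric scheme needs users who continue more than 99% of the time. A platform would often rather recruit more users. This leads to our central question:

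*How many contexts are necessary and sufficient for ranking, given how often users repeat a comparison?*

**Our Contributions.**

- **A General Trade-off.** We prove a lower bound for every bounded distribution of the number of repetitions, and match it for log-concave distributions (Theorem 3.1).
- **Fixed Budgets.** We determine the constant in front of $\log(1/\varepsilon)$ within a factor 2.17, for every $\beta$ and every $n=\varepsilon^{-\kappa}$ with $\kappa>2$. The factor $e^\beta$ is necessary for bounded $\kappa$. We also find the exact $\kappa$ at which the earlier lower bound becomes attainable (Theorem 3.2).
- **A Sharp Threshold for Russian Roulette.** The exponent of $1/\varepsilon$ equals 2 if and only if $\rho\ge\sigma(\beta)$. We identify it for every $\rho$ (Theorem 3.3).
- **Heterogeneous Patience.** If continuation probabilities vary with preferences, we show that ranking remains possible at a polynomial, but strictly worse, rate (Theorem 3.4).

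## 2 Problem Setup

**Data model.** We draw $n$ independent contexts. Each has utilities $u(m)\in[0,1]$ for the models $m\in\mathcal M$, and independently receives a model pair from a distribution $\mathcal C$ chosen by the algorithm. Given the context, comparisons are independent, and $m$ beats $m'$ with probability $\sigma(\beta(u(m)-u(m')))$, where $\sigma(x)=1/(1+e^{-x})$. The goal is to rank by $\bar u(m)=\mathbb E[u(m)]$. The smallest gap between two average utilities is $\Delta$. We write
$$a=\sigma(-\beta),\quad I=[a,1-a],\quad \tau=\tanh\tfrac\beta2=1-2a,\quad \gamma=\log\coth\tfrac\beta4,\quad h(p)=\tfrac1\beta\log\tfrac p{1-p}.$$
A win probability $p\in I$ corresponds to utility difference $h(p)$. Note that $\cosh\gamma=1/\tau$, and that $\gamma\sim2e^{-\beta/2}$ as $\beta\to\infty$.

**Schedules and Resolution.** Context $j$ supplies $K_j$ comparisons of its pair. Except in Section 3.4, the $K_j$ are i.i.d. and independent of everything else. We call their law the *schedule*, and set $N_k=n\,\mathbb P(K\ge k)$. The schedule has *depth* $d$ if $N_d>0=N_{d+1}$. It is *log-concave* if $N_{k-1}/N_k$ is nondecreasing for $2\le k\le d$. Fixed budgets and truncated geometric laws are examples.

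**Definition 2.1.** Fix $\delta\in(0,1/2)$. The *resolution* $\varepsilon^\star$ is the infimum of those $\varepsilon$ for which some algorithm, with some $\mathcal C$, returns the correct ranking with probability at least $1-\delta$ on every instance with $\Delta\ge\varepsilon$.

Constants $c,C>0$ may depend on $\beta$, $\delta$, $|\mathcal M|\ge2$ and, where it appears, $\rho$.

## 3 Ranking Guarantees and Lower Bounds

### 3.1 General Schedules

For $z\in\mathbb C$, define
$$\phi(z)^2=\min_{q\in I}\left(\frac{|z|^2}{q}+\frac{|1-z|^2}{1-q}\right)=1+\min_{q\in I}\frac{|z-q|^2}{q(1-q)},\qquad W(z)=\max_{1\le k\le d}\sqrt{N_k}\,\phi(z)^k .$$
One can read $\phi^2-1$ as the $\chi^2$-divergence from a coin with complex bias $z$ to the nearest feasible coin. Call a subharmonic function $v$ on $\mathbb C$ *admissible* if $v\le0$ on $I$ and $v\le\log W$ everywhere. Let
$$\Lambda=\sup\{v(0):v\text{ is admissible}\}.$$

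**Theorem 3.1.** *For every $n$ and every schedule of depth $d$,*
$$\varepsilon^\star\ge c\,d^{-C}\big(n^{-1/2}+e^{-\Lambda}\big).$$
*If the schedule is log-concave, then also*
$$\varepsilon^\star\le C\,d^{C}\big(n^{-1/2}+e^{-\Lambda}\big).$$

In our applications $d=O(\log n)$, so the bounds agree up to logarithmic factors.

To see where $\Lambda$ comes from, take an averaging estimator with error $\varepsilon$. Its conditional mean is a polynomial $Q(p)$. Small bias makes $Q$ close to $h$ on $I$, and small variance forces $|Q|\lesssim\varepsilon W$ throughout $\mathbb C$. Now consider
$$R(z)=1-\beta z(1-z)Q'(z).$$
This polynomial has size about $\varepsilon$ on $I$, yet $R(0)=1$. Hence $\log|R/\varepsilon|$ is nearly admissible, and $\log(1/\varepsilon)\lesssim\Lambda$.

The upper bound reverses these steps. Its main difficulty is to split $Q$ into polynomials $Q_1,\dots,Q_d$ such that $Q_k$ can be estimated from only the $N_k$ contexts that reach depth $k$. This is where log-concavity enters. The proofs are in Appendices C and D.

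### 3.2 Fixed Repetition Budgets

Let $d^\star_\kappa(\varepsilon,\delta)$ be the smallest fixed budget with which $\lceil\varepsilon^{-\kappa}\rceil$ contexts suffice for gap $\varepsilon$.

**Theorem 3.2.** *For every $\kappa>2$, the limit $c_\beta(\kappa)=\lim_{\varepsilon\to0}d^\star_\kappa(\varepsilon,\delta)/\log(1/\varepsilon)$ exists, and*
$$\max\left\{\frac1\gamma,\frac1{\kappa\gamma^2}\right\}\le c_\beta(\kappa)\le\frac{\coth(\kappa\gamma/2)}{\gamma}.$$
*Moreover, $c_\beta(\kappa)=1/\gamma$ if and only if*
$$\kappa\ge\kappa_0:=\frac{2\log(2\coth(\beta/2))}{\log\coth(\beta/4)}.$$

The two bounds differ by a factor of at most $\coth(1/2)<2.17$. For $\beta\ge1$ they give $c_\beta(\kappa)=\Theta(e^{\beta/2}+e^\beta/\kappa)$, with absolute constants. For large $\beta$ and $\kappa$ near 2, the budget of Aiyer and Shao can be divided by about four, but not by more than about eight.

Their lower-bound argument gives the constant $1/\gamma$. Attaining it takes $\varepsilon^{-\kappa_0+o(1)}$ contexts, where $\kappa_0>2$ for every $\beta$, and $\kappa_0\sim(\log2)e^{\beta/2}$ as $\beta\to\infty$.

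### 3.3 Russian Roulette Schedules

Let $\mathbb P(K\ge k)=\rho^{k-1}$ for all $k\ge1$. Define the convex domain
$$\Omega=\{\phi<\rho^{-1/2}\}=\bigcup_{q\in I}\Big\{z:|z-q|^2<\tfrac{1-\rho}{\rho}\,q(1-q)\Big\}.$$
Let $\omega$ be the probability that planar Brownian motion started at $0$ leaves $\Omega$ before it hits $I$. If $0\notin\Omega$, set $\omega=1$.

**Theorem 3.3.** *For every $\rho\in(0,1)$, we have $\varepsilon^\star=n^{-\omega/2}$ up to powers of $\log n$. Thus $\widetilde\Theta(\varepsilon^{-2/\omega})$ contexts are necessary and sufficient. We have $\omega=1$ if and only if $\rho\ge\sigma(\beta)$. For $\rho<\sigma(\beta)$,*
$$\frac2\gamma\operatorname{arcsinh}\frac{\sqrt{1/\rho-1}}{\tau}\le\frac2\omega\le\frac2\gamma\operatorname{arccosh}\frac1{\tau\sqrt\rho}.$$

In Aiyer and Shao's analysis, the condition $\rho>\sigma(\beta)$ makes the variance series of their estimators converge. Theorem 3.3 shows that the same threshold binds every algorithm, including biased and nonlinear ones. The lower bound also applies to lighter tails, such as their truncated schedule $\rho^{k-1}/k$, because comparisons can be discarded. For fixed $\rho$, the exponent is asymptotic to $e^{\beta/2}\operatorname{arccosh}(\rho^{-1/2})$ as $\beta\to\infty$.

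### 3.4 Heterogeneous Patience

Users who differ in taste may also differ in patience. Suppose each context has a hidden continuation probability $r\in[\rho,1)$, whose joint law with the utilities is arbitrary. Given the context, $\mathbb P(K\ge k)=r^{k-1}$, independently of the pair and the outcomes. Only the lower bound $\rho$ is known. Contexts that supply many comparisons are now a biased sample, and the survival probabilities needed to reweight them are unavailable.

**Theorem 3.4.** *Let*
$$\alpha=\frac1\pi\arccos\frac{1-\rho}{1-\rho\tanh(\beta/2)}\in\Big(0,\frac12\Big).$$
*For every $\rho\in(0,1)$, we have $\varepsilon^\star\le Cn^{-\alpha}$. If $\rho\ge e^{-\beta}$, then $\varepsilon^\star\ge c\,n^{-\alpha}/\log^3n$ for all large $n$.*

Thus $\widetilde\Theta(\varepsilon^{-1/\alpha})$ contexts are necessary and sufficient when $\rho\ge e^{-\beta}$. Lowering $\rho$ only enlarges the class of instances, so $O(\varepsilon^{-2})$ contexts are insufficient for every $\rho<1$.

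The algorithm uses the fact that the numbers of wins and losses are each geometric, and that $r$ cancels from the ratio of their means. The lower bound uses populations in which the per-step probability of a loss is the same for everyone, so that only the wins are informative.

## 4 Numerical Values

The table evaluates our formulas. The last two columns use $\rho=5/8$, for which a context supplies $8/3$ comparisons on average.

| $\beta$ | Earlier bounds on the budget constant | Theorem 3.2, $\kappa\downarrow2$ | $\kappa_0$ | Exponent $2/\omega$ | Exponent $1/\alpha$ |
|---|---|---|---|---|---|
| 1 | 0.71–3.20 | 0.71–0.81 | 2.08 | 2–2.37 | 3.09 |
| 3 | 2.20–20.6 | 2.42–5.19 | 3.49 | 3.41–3.81 | 5.94 |
| 5 | 6.07–149 | 18.4–37.3 | 8.59 | 8.76–8.93 | 15.0 |

We do not have a closed form for $c_\beta(\kappa)$ when $2<\kappa<\kappa_0$, although Appendix E characterizes it exactly. Our lower bounds cover algorithms that stop early within a given schedule. They do not cover outcome-dependent stopping that is constrained only through the tail of $K$.

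## A Additional Related Works

The lower bound of Aiyer and Shao matches moments exactly, so it cannot depend on $n$. We use approximate indistinguishability instead. Lemma B.3 adapts to ranking the duality between two-point bounds and linear estimators, due to Polyanskiy and Wu (2019) and rooted in Donoho and Liu (1991). That duality leaves an optimization problem to be solved in each model, and our contribution is its solution here.

Complex analysis gives rates in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), including a transition away from the parametric rate. The term $e^\beta/\kappa$ in Theorem 3.2 resembles the logarithmic saving in support-size estimation (Wu and Yang, 2019). Subharmonic envelopes such as $\Lambda$ are standard in weighted potential theory.

For binomial mixtures, Vinayak et al. (2019) and Lee and Kennedy (2026) estimate the mixing distribution or its density. Beyhum et al. (2026) obtain exponentially small bias for average effects in panels. Closest to Theorem 3.4, Ali (2026) estimates a mean proportion when a Poisson number of trials depends on that proportion. The rate there is slower than any power of $n$.

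## B General Lemmas

We write $X\preceq Y$ for $X\le Cd^CY$. We use Markov's polynomial inequality: a polynomial of degree $m$ bounded by $B$ on an interval of length $\ell$ has derivative at most $2m^2B/\ell$ there.

Define $G(z)\ge0$ by $2z-1=\tau\cosh(G+i\theta)$ with $\theta$ real. This is the Green function of $\mathbb C\setminus I$. It is subharmonic on $\mathbb C$, harmonic off $I$ and zero on $I$, and $G(0)=\gamma$.

**Lemma B.1.**

(a) *The formula $\|(z_1,z_2)\|^2=\min_{q\in I}(|z_1|^2/q+|z_2|^2/(1-q))$ defines a norm on $\mathbb C^2$. The function $\phi(z)=\|(z,1-z)\|$ is convex and 2-Lipschitz, $\log\phi$ is subharmonic, and $\phi(z)=\phi(1-z)\ge|z|+|1-z|$.*

(b) $\tau^2\cosh^2G\le\phi^2\le1+\tau^2\sinh^2G$.

(c) *Every admissible $v$ satisfies $v\le dG\le Cd\sqrt{\operatorname{dist}(\cdot,I)}$. In particular, $0\le\Lambda\le d\gamma$.*

*Proof.* (a) The minimized expression is jointly convex in $(z_1,z_2,q)$, so the unit ball is convex. Cauchy–Schwarz gives $\|(z_1,z_2)\|\ge|z_1|+|z_2|$, and $\|(1,-1)\|=2$. The function $\log\phi$ is continuous and is a supremum of functions $\log|\lambda|$ with $\lambda$ affine, so it is subharmonic.

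(b) By convexity, $\tau\cosh G=|z-a|+|z-(1-a)|\le|z|+|1-z|\le\phi$. For the other inequality, choose $q\in I$ with $y:=2q-1=\tau\cos\theta/\cosh G$. Then
$$\frac{|z-q|^2}{q(1-q)}=\frac{\tau^2-y^2}{1-y^2}\sinh^2G\le\tau^2\sinh^2G.$$

(c) The function $v-dG$ is subharmonic off $I$, bounded above near infinity, and nonpositive on $I$. The maximum principle gives $v\le dG$. Also $\tau\cosh G\le\tau+2\operatorname{dist}(z,I)$. Finally, $v=0$ is admissible. ∎

The Lipschitz bound shows that
$$|z'-z|\le\frac{\phi(z)}{4d}\quad\Longrightarrow\quad\frac{\phi(z')}{\phi(z)},\ \frac{W(z')}{W(z)}\in\Big[\frac12,2\Big].\tag{1}$$
Also $W\ge\sqrt n$, with equality on $I$.

**Lemma B.2.** *Let $P$ be a polynomial with $|P|\le B\phi^jW$ on $\mathbb C$, where $j\in\{0,1\}$.*

(a) $|P'|\preceq B\phi^{j-1}W$.

(b) *If $z_0\in\{0,\frac12\}$ and $P(z_0)=0$, then $|P(z)/(z-z_0)|\preceq B\phi^{j-1}W$.*

(c) *Suppose $j=1$ and $|P|\le B$ on $I$. Let $P^\flat(z)=(P(z)-P(\frac12))/(1-2z)$. Then $|P^\flat|\preceq BW$ on $\mathbb C$, $|P^\flat|\preceq B$ on $I$, and $|P^\flat(0)|\ge|P(0)|-B$.*

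*Proof.* Part (a) is Cauchy's estimate on the disc in (1).

For (b), if $|z-z_0|\ge1/(4d)$, then $\phi(z)\le2+2|z-z_0|\le10d|z-z_0|$. On the remaining disc, use the maximum principle and (1).

For (c), the first claim is (b) applied to $P-P(\frac12)$. The second follows from Markov's inequality, since $\deg P\le d+1$. The third is immediate. ∎

For the next lemma, consider context types $\theta$ in a compact interval $\Theta$. Type $\theta$ has utility difference $D(\theta)\in[-1,1]$ between two models $m_1$ and $m_0$. Suppose its record of comparisons has a countably valued sufficient statistic with law $P_\theta$, and that $D(\theta)$ and each $P_\theta(x)$ are continuous in $\theta$. Write $P_\mu=\int P_\theta\,d\mu$.

**Lemma B.3.** *Let $\mu_0$ be a probability measure on $\Theta$ with $P_{\mu_0}>0$ everywhere. Put*
$$\mathcal E=\inf_{b,g}\Big\{\sup_\theta|D(\theta)-b-\mathbb E_\theta g|+n^{-1/2}\|g\|_{L^2(P_{\mu_0})}\Big\},\tag{2}$$
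*where $b\in\mathbb R$ and $g$ is real and finitely supported. Then $\varepsilon^\star\ge c\,\mathcal E$.*

*Proof.* As a function of $D$, the right side of (2) is a seminorm on $C(\Theta)$ bounded by the supremum norm. In particular, $\mathcal E\le1$. Hahn–Banach and the Riesz representation theorem give a signed measure $\nu$ that is dominated by this seminorm and has $\int D\,d\nu=\mathcal E$. Testing it against bounded functions, constants and the functions $\mathbb E_\theta g$ yields
$$|\nu|(\Theta)\le1,\qquad\nu(\Theta)=0,\qquad\sum_x\frac{P_\nu(x)^2}{P_{\mu_0}(x)}\le\frac1n.$$
Let $t=\min\{1/|\mathcal M|,1/2-\delta\}$, and define the probability measures
$$\mu_\pm=\big(1-\tfrac12|\nu|(\Theta)\big)\mu_0+\tfrac12(|\nu|\pm t\nu).$$
Their mean differences are $\bar D\pm t\mathcal E/2$ for some $\bar D\in[-1,1]$. Since $P_{\mu_-}\ge P_{\mu_0}/2$, we have $\mathrm{KL}(P_{\mu_+}\|P_{\mu_-})\le\chi^2(P_{\mu_+}\|P_{\mu_-})\le2t^2/n$.

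Realize a difference $D$ by giving $m_1$ utility $(1+D)/2$ and every other model utility $(1-D)/2$. Form two populations, each an equal mixture of three parts:

1. types drawn from $\mu_+$, or from $\mu_-$ in the second population;
2. a fixed context with difference $-\bar D$;
3. a fixed context in which $m_0,m_1$ have utility $0$ and the others have utilities $1/|\mathcal M|,2/|\mathcal M|,\dots$.

Both populations have minimum gap $t\mathcal E/6$, and they order $m_0,m_1$ oppositely. For any $\mathcal C$, the data from one context can be simulated from one draw of $P_{\mu_\pm}$. By Pinsker's inequality the two datasets are within total variation $t$. Hence the two error probabilities sum to at least $1-t>2\delta$.

User labels do not help, by an argument of Aiyer and Shao. Assign independent types to a growing number of equally likely users. The realized gaps converge in probability to those above, and with probability tending to one no user is sampled twice. ∎

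## C Lower Bound in Theorem 3.1

Apply Lemma B.3 with $\Theta=I$ and $D=h$. The statistic is the number of comparisons $k$ together with the number of wins $w$, so
$$P_p(k,w)=\mathbb P(K=k)\binom kwp^w(1-p)^{k-w}.$$
For each possible $(k,w)$, choose a maximizer of $P_q(k,w)$ over $q\in I$. Let $\mu_0$ be uniform on these at most $2d^2$ points. Then $P_{\mu_0}\ge P_q/(2d^2)$ for every $q\in I$.

As computed by Aiyer and Shao,
$$h\Big(\frac{1+\tau\cos\theta}2\Big)=\frac4\beta\sum_{k\text{ odd}}\frac{e^{-\gamma k}}k\cos k\theta.$$
The first nonzero coefficient beyond degree $d$ gives $\mathcal E\ge ce^{-\gamma d}/d>0$. Choose $b,g$ with value at most $2\mathcal E$ in (2), and let $Q(z)=\sum_{k,w}g(k,w)P_z(k,w)$.

**Growth.** Apply Cauchy–Schwarz, and compare $P_{\mu_0}$ with $P_q$ for the $q$ attaining $\phi(z)$. This gives
$$|Q(z)|^2\le4n\mathcal E^2\sum_{k,w}\frac{|P_z(k,w)|^2}{P_{\mu_0}(k,w)}\le8d^2\mathcal E^2\sum_kN_k\phi(z)^{2k}.$$
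Hence $|Q|\preceq\mathcal EW$. In particular,
$$2=h(1-a)-h(a)\le4\mathcal E+2\max_I|Q|\preceq\mathcal E\sqrt n.\tag{3}$$

**Derivative on $I$.** Let $h_m(p)=\beta^{-1}\sum_{k\le m}(p^k-(1-p)^k)/k$. Both $h_m$ and $h_m'$ converge geometrically on $I$. Since $\mathcal E\ge ce^{-\gamma d}/d$, some $m\in[d,Cd]$ has $|h-h_m|+|h'-h_m'|\le\mathcal E$ on $I$. Markov's inequality for $b+Q-h_m$ then gives $|Q'-h'|\preceq\mathcal E$ on $I$.

**An admissible function.** Let $R(z)=1-\beta z(1-z)Q'(z)$. Then $R(0)=1$, and $|R|\preceq\mathcal E$ on $I$. By (3), Lemma B.2(a) and $|z(1-z)|\le\phi^2$, we also have $|R|\preceq\mathcal E\phi W$ on $\mathbb C$. So Lemma B.2(c) applies with some $B\preceq\mathcal E$.

If $B\ge1/2$, then $e^{-\Lambda}\le1\preceq\mathcal E$. Otherwise $|R^\flat(0)|\ge1/2$, and $\log|R^\flat|-\log(Cd^C\mathcal E)$ is admissible for a suitable $C$. Evaluating it at $0$ again gives $e^{-\Lambda}\preceq\mathcal E$. Together with (3) and Lemma B.3, this proves the lower bound. ∎

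## D Upper Bound in Theorem 3.1

### D.1 Formal Definition of the Algorithm

For tables $g_k:\{0,\dots,k\}\to\mathbb R$ and $X_k\sim\mathrm{Binomial}(k,p)$, consider the convex objective
$$\sup_{p\in I}\Big|h(p)-\sum_{k=1}^d\mathbb E_p\,g_k(X_k)\Big|+\sum_{k=1}^d\sup_{p\in I}\sqrt{\frac{\mathbb E_p\,g_k(X_k)^2}{N_k}}.$$
Let $J>0$ be its infimum, and choose tables with value at most $2J$.

Let $\mathcal C$ be uniform on the pairs containing a reference model $m_0$. Let $X_{j,k}$ count the wins against $m_0$ in the first $k$ comparisons of context $j$. Rank by the scores $\hat s(m_0)=0$ and
$$\hat s(m)=\sum_{k=1}^d\frac{|\mathcal M|-1}{N_k}\sum_{j=1}^n\mathbf 1\{K_j\ge k,\ j\text{ receives }\{m,m_0\}\}\,g_k(X_{j,k}).$$
The first term of the objective bounds the bias for $\bar u(m)-\bar u(m_0)$. The $k$th summand of $\hat s(m)$ has variance at most $|\mathcal M|\sup_p\mathbb E_pg_k^2/N_k$. By Minkowski's inequality, the root mean squared error is at most $2J\sqrt{|\mathcal M|}$. Chebyshev's inequality and a union bound give $\varepsilon^\star\le CJ$.

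It remains to show that $J\preceq\eta$, where $\eta=n^{-1/2}+e^{-\Lambda}$.

### D.2 Splitting a Polynomial across Depths

Write $W_k=\sqrt{N_k}\,\phi^k$.

**Lemma D.1.** *Suppose the schedule is log-concave and the polynomial $Q$ satisfies $|Q|\le W$ on $\mathbb C$. Then $Q=\sum_{k=1}^dQ_k$, where $\deg Q_k\le k$ and $|Q_k|\le12d\,W_k$ on $\mathbb C$.*

*Proof.* Put $t_1=1$, $t_{d+1}=\infty$, and $t_k=\sqrt{N_{k-1}/N_k}$ for $2\le k\le d$. This sequence is nondecreasing, and $W_k/W_{k-1}=\phi/t_k$. Hence $W=W_k$ where $t_k\le\phi\le t_{k+1}$.

For $2\le k\le d$, we construct a polynomial $A_{k-1}$ of degree at most $k-1$ such that
$$|Q-A_{k-1}|\le6kW_k\ \text{ on }\{\phi\le t_k\},\qquad|A_{k-1}|\le kW_{k-1}\ \text{ on }\{\phi\ge t_k\}.\tag{4}$$
Let $t=t_k$ and $B=\sqrt{N_k}\,t^k$, so that $|Q|\le B$ on $\{\phi\le t\}$. If $t=1$, take $A_{k-1}=0$.

If $t>1$, we expand the Cauchy kernel along supporting functionals, as in the classical Cauchy–Fantappiè formula. The curve $\Gamma=\{\phi=t\}$ is convex and lies in $\{|2z-1|\le t\}$, so its length is at most $\pi t$. For $\zeta\in\Gamma$, Hahn–Banach for the norm of Lemma B.1 gives an affine function $\lambda_\zeta$ with
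$$\lambda_\zeta(\zeta)=1,\qquad|\lambda_\zeta|\le\phi/t.$$
It is unique, because it also supports the Hilbert norm given by the minimizing $q$ at $\zeta$. It is therefore continuous in $\zeta$. Write $1-\lambda_\zeta(z)=c_\zeta(\zeta-z)$, where $|c_\zeta|\le2/t$, and define
$$A_{k-1}(z)=\frac1{2\pi i}\oint_\Gamma Q(\zeta)\,c_\zeta\sum_{j=0}^{k-1}\lambda_\zeta(z)^j\,d\zeta.$$

Let $s=\phi(z)/t$, so that $Bs^k=W_k(z)$ and $Bs^{k-1}=W_{k-1}(z)$. We have $|A_{k-1}(z)|\le B\sum_{j<k}s^j$, which proves the second part of (4). For $s\le1-1/k$, Cauchy's formula gives
$$|Q-A_{k-1}|\le B\sum_{j\ge k}s^j\le kW_k.$$
For $1-1/k\le s\le1$, we have $s^k\ge1/4$, so $|Q-A_{k-1}|\le(k+1)B\le6kW_k$. This proves (4).

Set $A_0=0$, $A_d=Q$ and $Q_k=A_k-A_{k-1}$. The growth bound on $Q$ gives $\deg A_d\le d$. Bound $|Q_k|$ by

- $|Q-A_k|+|Q-A_{k-1}|$ where $\phi<t_k$;
- $|Q-A_k|+|Q|+|A_{k-1}|$ where $t_k\le\phi\le t_{k+1}$;
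- $|A_k|+|A_{k-1}|$ where $\phi>t_{k+1}$.

We have $W_{k+1}\le W_k$ where $\phi\le t_{k+1}$, and $W_{k-1}\le W_k$ where $\phi\ge t_k$. By (4), each of the three bounds is at most $12dW_k$. ∎

**Lemma D.2.** *If $Q_k(z)=\sum_wg(w)\binom kwz^w(1-z)^{k-w}$ satisfies $|Q_k|\le B\phi^k$ on $\mathbb C$, then $\mathbb E_p|g(X_k)|^2\le(k+1)^2B^2$ for every $p\in I$.*

*Proof.* By homogeneity and continuity, $|\sum_wg(w)\binom kwz_1^wz_2^{k-w}|\le B\|(z_1,z_2)\|^k$ on $\mathbb C^2$. Fix $w$ and let $x=w/k$. On the torus $|z_1|^2=px$, $|z_2|^2=(1-p)(1-x)$, the norm is at most 1, as the choice $q=p$ shows. Cauchy's coefficient estimate gives
$$|g(w)|^2\,\mathbb P_p(X_k=w)\,\mathbb P_x(X_k=w)\le B^2.$$
Since $w$ is a mode of $\mathrm{Binomial}(k,x)$, the last probability is at least $1/(k+1)$. Sum over $w$. ∎

### D.3 Proof of the Upper Bound

We use the one-variable case of the extension theorem of Ohsawa and Takegoshi (1987). *There is an absolute constant $C_0$ such that, for every subharmonic $v$ on $\mathbb C$ with $v(0)>-\infty$, some entire function $P$ satisfies*
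$$P(0)=e^{v(0)},\qquad\int_{\mathbb C}\frac{|P|^2e^{-2v}}{(1+|z|^2)^2}\,dA\le C_0.$$

Apply this to an admissible $v$ with $v(0)\ge\Lambda-1$. The mean value inequality for $|P|^2$ on the disc in (1), together with $1+|z|^2\le2\phi^2$, gives $|P|\preceq\phi W$. In particular, $P$ is a polynomial. Within distance $d^{-2}$ of $I$, Lemma B.1(c) gives $v\le C$. The mean value inequality on discs of that radius gives $|P|\preceq1$ on $I$.

Thus Lemma B.2(c) applies with some $B\preceq1$. If $P(0)<2B$, then $1\preceq\eta$, and the zero tables give $J\le1\preceq\eta$. Otherwise $S=P^\flat/P^\flat(0)$ satisfies
$$S(0)=1,\qquad|S|\preceq e^{-\Lambda}\text{ on }I,\qquad|S|\preceq e^{-\Lambda}W\text{ on }\mathbb C.$$
Define the polynomials
$$T(z)=\int_{1/2}^z\frac{1-S(w)}w\,dw,\qquad Q(z)=\frac{T(z)-T(1-z)}\beta.$$
On $I$ we have $|T(p)-\log2p|\preceq e^{-\Lambda}$, and hence $|Q-h|\preceq\eta$.

Since $W\ge\sqrt n$, we have $|1-S|\preceq\eta W$. Lemma B.2(b) then gives $|T'|\preceq\eta W/\phi$. The ratio $W/\phi$ is a nondecreasing function of $\phi$. The segment from $1/2$ to $z$ has length at most $\phi(z)/2$, and $\phi\le\phi(z)$ on it by convexity. Therefore $|T|\preceq\eta W$, and by symmetry $|Q|\preceq\eta W$.

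Lemmas D.1 and D.2 now give tables with $\sum_k\mathbb E_pg_k=Q(p)$ and $\mathbb E_p|g_k|^2\preceq\eta^2N_k$. Their real parts show that $J\preceq\eta$. ∎

## E Fixed Budgets and Russian Roulette

### E.1 Proof of Theorem 3.2

For $s,t>0$, let $F(s,t)$ be the supremum of $v(0)$ over subharmonic $v$ with $v\le0$ on $I$ and $v\le s+t\log\phi$ on $\mathbb C$. For the fixed budget $d$, we have $\Lambda=F(\frac12\log n,d)$.

For $x>\gamma$, compare $v$ with a multiple of $G$ on $\{0<G<x\}$. The maximum principle and Lemma B.1(b) give
$$F(s,t)\le\frac\gamma x\Big(s+\frac t2\log(1+\tau^2\sinh^2x)\Big).\tag{5}$$
Letting $x\to\infty$ shows that $F(s,t)\le\gamma t$.

**Existence of the limit.** The function $F$ is nondecreasing and positively homogeneous, hence continuous. Adding $t'\log\phi$ to $v$ shows that $F(s,t+t')\ge F(s,t)+t'\log\phi(0)$, where $\phi(0)>1$. So there is a unique $c_\ast>0$ with
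$$F(\kappa/2,c_\ast)=1.$$
For $n=\lceil\varepsilon^{-\kappa}\rceil$ and $d=\lceil t\log(1/\varepsilon)\rceil$, Theorem 3.1 gives
$$\varepsilon^\star=\varepsilon^{\min\{\kappa/2,\,F(\kappa/2,t)\}+o(1)}.$$
This is eventually below $\varepsilon$ if $t>c_\ast$, and above $\varepsilon$ if $t<c_\ast$. Resolution is monotone in $d$, so $c_\beta(\kappa)=c_\ast$.

**Lower bounds.** The inequality $F\le\gamma t$ gives $c_\ast\ge1/\gamma$. Next, take $x=\kappa\gamma$ in (5), and use $1+\tau^2\sinh^2x\le\cosh^2x\le e^{x^2}$. This gives $1\le\frac12+\frac12c_\ast\kappa\gamma^2$, so $c_\ast\ge1/(\kappa\gamma^2)$. Finally, as $x\to\infty$, (5) reads
$$F(\kappa/2,1/\gamma)\le1+\frac\gamma{2x}\big(\kappa-\kappa_0+o(1)\big).$$
Hence $c_\ast>1/\gamma$ whenever $\kappa<\kappa_0$.

**Upper bounds.** Take $v=G/\gamma$, so that $v(0)=1$, and let $x=\kappa\gamma/2>\gamma$. Where $G\le x$, we have $v\le\kappa/2$. Where $G>x$, Lemma B.1(b) gives
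$$\log\phi\ge\log\frac{\cosh G}{\cosh\gamma}\ge(G-x)\tanh x.$$
So $v\le\kappa/2+\gamma^{-1}\coth(x)\log\phi$ everywhere, and $c_\ast\le\gamma^{-1}\coth x$. Also $e^G\le2\phi/\tau$, so $v\le\kappa_0/2+\gamma^{-1}\log\phi$. Hence $c_\ast\le1/\gamma$ when $\kappa\ge\kappa_0$. ∎

### E.2 Proof of Theorem 3.3

Let $s=\log n/\log(1/\rho)$, and truncate the schedule at $d=\lceil2s\rceil$. The truncated schedule is log-concave. Truncation changes the data with probability at most $n\rho^d\le1/n$. So Theorem 3.1 applies, with a slightly larger $\delta$ for the lower bound, and it suffices to evaluate $\Lambda$.

The function $v_0=s\log\phi$ is admissible, because $N_{\lceil s\rceil}\ge1$. It vanishes on $I$ and equals $\frac12\log n$ on $\partial\Omega$. Since $\phi(0)^2=1/\sigma(\beta)$, we have $0\in\Omega$ exactly when $\rho<\sigma(\beta)$. If $0\notin\Omega$, then $\Lambda\ge v_0(0)\ge\frac12\log n$, which proves the claim with $\omega=1$.

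Suppose $0\in\Omega$. Let $H$ be harmonic on $\Omega\setminus I$, with boundary values $0$ on $I$ and $1$ on $\partial\Omega$. Then $\omega=H(0)\in(0,1)$. On $\overline\Omega$ we have $W\le\sqrt{n/\rho}$, so the maximum principle gives $\Lambda\le\frac\omega2\log(n/\rho)$.

Conversely, replace $v_0$ on $\Omega\setminus I$ by its harmonic majorant $\frac12H\log n$, which has the same boundary values. The resulting function is subharmonic. It is admissible because $W\ge\sqrt n$. Hence $\Lambda\ge\frac\omega2\log n$.

Finally, the maximum principle gives $\omega\min_{\partial\Omega}G\le\gamma\le\omega\max_{\partial\Omega}G$. Lemma B.1(b) with $\phi^2=1/\rho$ turns this into the stated bounds on $2/\omega$. ∎

## F Heterogeneous Patience

Let $\xi_0=\rho a/(1-\rho+\rho a)$, so that $(1-\xi_0)/(1+\xi_0)=\cos\pi\alpha$. The function
$$\psi(z)=\arccos\Big(\cos(\pi\alpha)\,\frac{1+z}{1-z}\Big)$$
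maps the unit disc minus the slit $[\xi_0,1)$ conformally onto the strip $0<\operatorname{Re}\psi<\pi/2$. It sends the two sides of the slit to opposite imaginary values, and $\psi(0)=\pi\alpha$. In particular, the unit circle has harmonic measure $2\alpha$ at $0$ in the slit disc.

### F.1 Proof of the Upper Bound in Theorem 3.4

Discard the first comparison of a context with parameters $(p,r)$. Each later step is a win, a loss or a departure, with probabilities $rp$, $r(1-p)$ and $1-r$. The numbers of wins and losses therefore satisfy $\mathbb P(X\ge j)=\xi^j$ and $\mathbb P(Y\ge j)=\xi'^j$, where
$$\frac\xi{1-\xi}=\frac{rp}{1-r},\qquad\frac{\xi'}{1-\xi'}=\frac{r(1-p)}{1-r}.$$
Both $\xi$ and $\xi'$ lie in $[\xi_0,1)$, and
$$\beta h(p)=\log\frac{\xi}{\xi'}+\log\frac{1-\xi'}{1-\xi}.\tag{6}$$

**The second term of (6).** The harmonic numbers $H_x$ satisfy $\mathbb EH_X=-\log(1-\xi)$, as in inverse binomial sampling (DeGroot, 1959). So $H_X-H_Y$ is unbiased for this term, which lies in $[-\beta,\beta]$.

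The variable $V=(1-\xi)(1+X)$ has mean 1 and satisfies $\mathbb P(V\le x)\le x$. Hence $\mathbb P(|\log V|>x)\le2e^{-x}$. Since $|H_X-\log(1+X)|\le1$, and likewise for $Y$, we obtain $\mathbb E(H_X-H_Y)^2\le C$.

**The first term of (6).** Let $A=(\log n)/\pi$ and $S=\cosh(A\psi)/\cosh(A\pi\alpha)$. Because $\cosh$ is even, $S$ extends continuously, and hence holomorphically, across the slit. It satisfies
$$S(0)=1,\qquad|S|\le2n^{-\alpha}\text{ on the slit},\qquad|S|\le2n^{1/2-\alpha}\text{ on the disc}.$$
Let $T(z)=\int_0^z(1-S(w))\,dw/w=\sum_{j\ge1}c_jz^j$, whose coefficients are real. The Schwarz lemma gives $|T|\le3n^{1/2-\alpha}$ on the disc. Integrating along the slit gives
$$|T(\xi)-T(\xi')-\log(\xi/\xi')|\le Cn^{-\alpha}.$$
Put $f(x)=\sum_{j\le x}c_j$. Then $\mathbb Ef(X)=T(\xi)$ and $\sum_xf(x)z^x=T(z)/(1-z)$. Parseval's identity on $|z|=\sqrt\xi$ gives
$$\mathbb Ef(X)^2=(1-\xi)\sum_xf(x)^2\xi^x\le\sup|T|^2.$$

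It follows that $\beta^{-1}(f(X)-f(Y)+H_X-H_Y)$ has conditional bias $O(n^{-\alpha})$ for $h(p)$, and second moment $O(n^{1-2\alpha})$. Both bounds are uniform in $(p,r)$. Averaging against a reference model and applying Chebyshev's inequality gives $\varepsilon^\star\le Cn^{-\alpha}$. ∎

### F.2 Proof of the Lower Bound in Theorem 3.4

Let $y=\rho(1-a)$. For $\xi\in[\xi_0,1)$, define a type by
$$r(\xi)=y+(1-y)\xi,\qquad p(\xi)=\frac{(1-y)\xi}{r(\xi)},\qquad D(\xi)=\frac1\beta\log\frac{(1-y)\xi}y.$$
The functions $r$ and $p$ increase from $r(\xi_0)=\rho$ and $p(\xi_0)=a$. Also $p<1-y\le1-a$, because $\rho\ge e^{-\beta}$. So every such type is feasible.

A sequence with $w$ wins and $\ell$ losses has probability $\frac{1-r}r((1-y)\xi)^wy^\ell$. Hence $w$ is sufficient for $\xi$. Summing over nonempty sequences gives its law,
$$P_\xi(w)=\frac{1-\xi}{r(\xi)}\,\chi_w\,\xi^w,\qquad\text{where }\chi_0=y\text{ and }\chi_w=1\text{ for }w\ge1.$$

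Let $L=\log n$ be large, and put $\xi_1=1-1/L$ and $\xi_2=1-2/L$. Apply Lemma B.3 with $\Theta=[\xi_0,\xi_1]$ and with $\mu_0$ the point mass at $\xi_1$. Give the two fixed contexts in that lemma continuation probability $\rho$. Choose $b,g$ with value at most $\eta:=\mathcal E+n^{-1/2}\le2$ in (2).

Let $Q(z)=\sum_wg(w)P_z(w)$. Then $U=rQ$ is a polynomial. For $|z|\le\xi_1$, Cauchy–Schwarz gives
$$|U(z)|\le2\Big(\sum_wg(w)^2\chi_w\xi_1^w\Big)^{1/2}\Big(\sum_w\xi_1^w\Big)^{1/2}\le2L\eta\sqrt n.$$
Define the polynomial
$$R=r^2(1-\beta zQ')=r^2-\beta z(U'r-Ur').$$
It has $R(0)=y^2$. Since $\eta\sqrt n\ge1$, Cauchy's estimate gives $|R|\le CL^2\eta\sqrt n$ for $|z|\le\xi_2$.

We next bound $R$ on the slit. Fix $\xi\in[\xi_0,\xi_2]$. The function $\Phi=b+Q-D$ is holomorphic and $O(L\sqrt n)$ on the disc $|z-\xi|\le1/L$. So its Taylor polynomial at $\xi$ of some degree $O(L)$ is within $n^{-1/2}$ of $\Phi$ on $[\xi,\xi+1/(2L)]$. On that interval $|\Phi|\le\eta$, and Markov's inequality gives $|\Phi'(\xi)|\le CL^3\eta$. Since $R=-\beta zr^2\Phi'$, we get $|R|\le CL^3\eta$ on $[\xi_0,\xi_2]$.

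Apply the maximum principle to $\log|R|$ on $\{|z|<\xi_2\}\setminus[\xi_0,\xi_2)$. Rescaling to the unit disc replaces $\xi_0$ by $\xi_0/\xi_2$, so the circle has harmonic measure $2\alpha+O(1/L)$ at $0$. Therefore
$$y^2\le CL^3\eta\,(\sqrt n)^{2\alpha+O(1/L)}\le C'L^3\eta\,n^\alpha.$$
Because $\alpha<1/2$, the term $n^{-1/2}$ in $\eta$ is negligible, and $\mathcal E\ge c\,n^{-\alpha}/L^3$ for large $n$. Lemma B.3 completes the proof. ∎
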